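# Oracle contraction in $L^p$ for limited-aperture inverse scattering with tilted randomly truncated sieve priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayesian recovery of a three-dimensional refractive index, with known range and support region, from $N$ noisy far-field samples at one frequency. For randomly truncated Gaussian sieve priors, Furuya, Kow and Wang obtained a logarithmic $L^2$ rate for the part of the posterior lying in a slowly growing Sobolev ball. We multiply their prior by a weight that depends on $N$, the aperture and a chosen $p\in[1,\infty]$, but not on the truth. The whole posterior then satisfies an oracle inequality in $L^p$: its radius is at most three times the norm of the true contrast above the frequency $c\log N/\log(a^{-1}\log N)$, plus a negative power of $N$. The directions may be confined to any set of relative measure $a=a_N$ with $\log(1/a_N)=o(\log N)$. The true index must stay away from the ends of the range and tend to $1$ at a Hölder rate at the edge of the support region, but it needs no interior regularity. The frequency is minimax optimal up to a constant factor over Besov and Gevrey-type classes, for every fixed aperture and for shrinking bands and pairs of equal caps. For the unweighted prior we prove a bound that contains the earlier theorem.

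## 1. Introduction

This work concerns the Bayesian recovery of a refractive index from far-field data at one wave number $k>0$, in the setting of Furuya, Kow and Wang [FKW24, FKW]. Let $D\subset\mathbb R^3$ be a bounded smooth domain and $M_0>1$. Let $\mathcal M$ be the set of measurable $n$ with $0\le n\le M_0$ and $n=1$ outside $D$. The plane wave $u^{\rm inc}_\theta=e^{ikx\cdot\theta}$, $\theta\in\mathbb S^2$, generates a total field $u_n=u^{\rm inc}_\theta+u_n^{\rm sca}$ with
$$\Delta u_n+k^2nu_n=0\ \text{ in }\mathbb R^3,\qquad \partial_{|x|}u_n^{\rm sca}-iku_n^{\rm sca}=o(|x|^{-1}).\tag{1.1}$$
The far-field pattern is defined by
$$u_n^{\rm sca}(x,\theta)=|x|^{-1}e^{ik|x|}\big(u_n^\infty(\theta',\theta)+o(1)\big),\qquad\theta'=x/|x|.\tag{1.2}$$
With $G(n)=(\operatorname{Re}u_n^\infty,\operatorname{Im}u_n^\infty)$ and a noise level $\sigma>0$, one observes
$$Y_i=G(n)(X_i)+\sigma W_i,\qquad i=1,\dots,N,\tag{1.3}$$
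where the $X_i\sim\nu$ and $W_i\sim N(0,I_2)$ are all independent. In [FKW24, FKW] the design $\nu$ is the uniform law $\mu$ on $\mathbb S^2\times\mathbb S^2$.

The main theorem of [FKW] treats a randomly truncated Gaussian wavelet prior of regularity $t>3/2$ and a ground truth $n_0$ of Sobolev regularity at least $t$. For $0<\alpha<t/(t+3)$, it shows that the posterior mass of
$$\big\{n:\ \|n-n_0\|_{L^2}>C(\log N)^{-\alpha/2},\ \ \|n-1\|_{H^t}\le c(\log N)^{\alpha/10}\big\}\tag{1.4}$$
tends to zero. The mass outside the Sobolev ball is not controlled. The usual way to control it is an $N$-dependent rescaling of the prior, tuned to a given smoothness [AN19, GN20, MNP21]. Giordano and Szabó [GS26] recently dispensed with rescaling, but they need Hölder stability, which fails here.

We instead tilt the prior of [FKW] by a weight that penalizes frequencies above a multiple of
$$\Lambda(N,a)=\frac{\log N}{\log\log N+\log(1/a)},\tag{1.5}$$
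where $a$ is the size of the aperture. The resulting theorem has no Sobolev restriction and goes further in three respects.

* It is an oracle inequality. One prior adapts to discontinuous, finitely smooth and Gevrey indices.
* It holds for every $1\le p\le\infty$. In particular, it gives the optimal supremum-norm rate $\Lambda^{-s}$ on Hölder classes of every order $s>0$.
* The aperture may be any measurable set of positive measure, and it may shrink with $N$. A lower bound shows that (1.5) is sharp in both $N$ and $a$.

The tilted prior depends on $N$, $a$ and $p$, and it is not conditionally Gaussian. For the original prior we improve (1.4) and prove unconditional contraction in $H^{-2}$. We do not settle whether that prior is unconditionally consistent in $L^2$.

The main tool is a stability estimate whose constants involve no smoothness (Theorem A.2). Logarithmic stability for smooth indices was proved in [HH01, IN13]; see [Nov11] for boundary data and [Man01] for instability. The scale $|\log\delta|/\log|\log\delta|$ in the data error $\delta$ appears in Ramm's estimates for the Fourier transform of the potential [Ram02], and for planar multi-frequency data in [QXZZ26].

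The closest stability result is due to Wang and Liao [WL26]. They obtain the optimal exponent in $L^2$-based norms for $H^s$ potentials, with $s\ge2$ an integer, from point-source data on a fixed set of positive measure. Like them, we absorb the remainders of complex geometrical optics (CGO) solutions into the left-hand side. Their argument uses $H^2$ regularity and Parseval's identity. To treat bounded indices and all $p$, we average the CGO solutions, an idea found in [HT13, BCMM22], and compute the averaged first remainder exactly.

Section 2 fixes the model, Section 3 states the theorems and Section 4 proves them. Appendix A contains the scattering theory, and Appendix B the CGO estimates.

## 2. The statistical model

We write $\lesssim$ for an inequality up to a constant and $\simeq$ for a two-sided one. These constants never depend on $N$, $a$, $\nu$, $p$ or the frequency parameters. The norm of $L^p(\mathbb R^3)$ is $\|\cdot\|_p$, and $\hat f(\xi)=\int e^{-ix\cdot\xi}f\,dx$. We always take $N\ge16$, so that $\Lambda(N,a)\le\log N$.

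Fix an even $\psi\in C_c^\infty((-2,2))$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Let $S_K$ be the Fourier multiplier $\psi(|\xi|/K)$, and set
$$\mathcal E_{K,p}(n)=\|(I-S_K)(n-1)\|_p.$$
The $L^1$ norm of the kernel of $S_K$ does not depend on $K$. Hence, on $\mathcal M$,
$$|\mathcal E_{K,p}(n_1)-\mathcal E_{K,p}(n_2)|\lesssim\|n_1-n_2\|_\infty,\qquad\mathcal E_{K,p}(n)\lesssim1.\tag{2.1}$$

**Definition 2.1.** A probability measure $\nu$ on $\mathbb S^2\times\mathbb S^2$ has *aperture* $a\in(0,1]$ if $\nu\le a^{-1}\mu$.

An example is the uniform law on any measurable set of $\mu$-measure at least $a$. We put
$$\delta_\nu(n_1,n_2)=\|u_{n_1}^\infty-u_{n_2}^\infty\|_{L^2(\nu)}.$$

We next recall the prior of [FKW], which originates in [GN20]. Let $\mathcal K\subset D$ be compact with nonempty interior, and let $\chi\in C_c^\infty(D)$ equal $1$ on $\mathcal K$. Let $\{\Psi_{\ell r}\}_{\ell\ge-1}$ be an orthonormal Daubechies wavelet basis. Let $R_\ell$ index the $O(2^{3\ell})$ wavelets of level $\ell$ whose supports meet $\mathcal K$. The link function $\Phi:\mathbb R\to(0,M_0)$ is a smooth bijection with $\Phi(0)=1$ and $0<\Phi'\lesssim1$.

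For $t>3/2$, let $\Pi$ be the law of
$$n=\Phi\Big(\chi\sum_{-1\le\ell\le J}\ \sum_{r\in R_\ell}2^{-\ell t}F_{\ell r}\Psi_{\ell r}\Big),\qquad F_{\ell r}\overset{\rm iid}{\sim}N(0,1),\tag{2.2}$$
where $J$ is independent of the coefficients and $\Pr(J=j)\gtrsim\exp(-2^{3j}\log2^{3j})$ for large $j$. The further conditions on $\Phi$ and $J$ in [FKW] are not needed.

Fix $0<\kappa<\min(1,t-3/2)$ and put $\gamma=\kappa/(8t)<1/12$. Fix also $0<c_0\le\gamma/(5C_0)$, where $C_0=C_0(D,k,M_0)\ge1$ is the constant of Theorem A.2.

**Definition 2.2.** For $1\le p\le\infty$, the *tilted prior* is
$$d\Pi_N(n)\propto\exp\big(-N^{1-\gamma}\mathcal E_{K_N,p}(n)\big)\,d\Pi(n),\qquad K_N=c_0\Lambda(N,a).\tag{2.3}$$

For either prior, the posterior given the data $(Y^{(N)},X^{(N)})$ has a density with respect to the prior proportional to $e^{\ell_N(n)}$, where
$$\ell_N(n)=-\frac1{2\sigma^2}\sum_{i=1}^N|Y_i-G(n)(X_i)|^2.$$
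We write $\mathbb P^N_{n_0}$ for the law of the data under $n_0$. For $b>0$, the ground truth ranges over
$$\mathcal T_b=\big\{n\in\mathcal M:\ b^{-1}\le n\le M_0-b^{-1},\ \ |n(x)-1|\le b\operatorname{dist}(x,\mathbb R^3\setminus\mathcal K)^\kappa\big\}.$$

**Remark 2.3.** By Sobolev embedding, each ground truth of [FKW], namely $\Phi(F_0)$ with $F_0\in H^s$ supported in $\mathcal K$ and $s\ge t$, lies in some $\mathcal T_b$. So does every measurable index that is bounded away from $0$ and $M_0$ and whose contrast is supported in the interior of $\mathcal K$.

## 3. Main results

**Theorem 3.1.** For every $b>0$ there are constants $C$ and $\Lambda_0$, depending only on $b$, $\sigma$, $k$ and the fixed objects of Section 2, with the following property. Let $1\le p\le\infty$, let $\nu$ have aperture $a$ with $\Lambda(N,a)\ge\Lambda_0$, and let $n_0\in\mathcal T_b$. Then, with $\mathbb P_{n_0}^N$-probability at least $1-CN^{-1/4}$,
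$$\Pi_N\Big(n:\ \|n-n_0\|_p>3\,\mathcal E_{K_N,p}(n_0)+N^{-\gamma/4}\ \Big|\ Y^{(N)},X^{(N)}\Big)\le e^{-N^{3/4}},\tag{3.1}$$
and the posterior mean $\bar n_N$ satisfies
$$\|\bar n_N-n_0\|_p\le3\,\mathcal E_{K_N,p}(n_0)+N^{-\gamma/4}.$$

To pass to smoothness classes, call $\omega:[1,\infty)\to(0,\infty)$ *admissible* if it is nonincreasing and $\omega(K)\gtrsim e^{-K^\beta}$ for some $\beta\in(0,1)$. Put
$$\mathcal T_b(\omega,p)=\{n\in\mathcal T_b:\ \mathcal E_{K,p}(n)\le\omega(K)\text{ for all }K\ge1\}.$$

**Corollary 3.2.** Let the design at sample size $N$ have aperture $a_N$, where $\log(1/a_N)=o(\log N)$, and write $\Lambda_N=\Lambda(N,a_N)$.

1. The posterior of $\Pi_N$ and its mean are consistent in $L^p$ at every $n_0\in\mathcal T_b$ if $p<\infty$, and at every continuous $n_0\in\mathcal T_b$ if $p=\infty$.
2. For every admissible $\omega$, they contract in $L^p$ at the rate $\omega(c_0\Lambda_N)$, uniformly over $\mathcal T_b(\omega,p)$.

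Standard bounds for $\mathcal E_{K,p}$ give the following examples. The prior does not depend on $s$ or $\beta$.

| Contrast $n_0-1$ | Loss | Rate |
|---|---|---|
| $B^s_{p,\infty}$ or $W^{s,p}$, any $s>0$ | $L^p$ | $\Lambda_N^{-s}$ |
| $C^s$, any $s>0$ | $L^\infty$ | $\Lambda_N^{-s}$ |
| bounded variation | $L^1$ | $\Lambda_N^{-1}$ |
| Gevrey type, $\mathcal E_{K,p}\lesssim e^{-K^\beta}$, $0<\beta<1$ | $L^p$ | $\exp(-(c_0\Lambda_N)^\beta)$ |

For the lower bound, consider the bands
$$\Gamma_h=\{(\theta',\theta):|\theta\cdot\theta'-z_0|\le2h\},\qquad z_0\in[-1,1],\quad0<h\le1.$$
They satisfy $h\le\mu(\Gamma_h)\le2h$, and $\Gamma_1=\mathbb S^2\times\mathbb S^2$.

**Theorem 3.3.** Let $\omega$ be admissible and $b^{-1}<1<M_0-b^{-1}$. There are $c>0$ and $C\ge1$ such that, for all $N$, all $1\le p\le\infty$ and every design concentrated on a band $\Gamma_h$,
$$\inf_{\hat n}\ \sup_{n_0\in\mathcal T_b(\omega,p)}\mathbb P^N_{n_0}\Big(\|\hat n-n_0\|_p\ge c\,\omega\big(C(1+\Lambda(N,h))\big)\Big)\ge\frac12-\frac1{4\sigma\sqrt N}.$$
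The infimum is over all estimators.

Taking $h=1$ shows that Corollary 3.2(2) is optimal, up to the constants inside and outside $\omega$, for every design with $\log(1/a_N)=O(\log\log N)$.

The same optimality holds for the uniform law on a shrinking band $\Gamma_{h_N}$. It also holds on a product of two caps of radius $h_N$, since this set has measure $\simeq h_N^4$ and lies in such a band. For these two families, and for $\omega(K)\to0$, uniformly consistent estimation is possible if and only if $\log(1/h_N)=o(\log N)$.

Our last theorem concerns the prior of [FKW] itself.

**Theorem 3.4.** Under the hypotheses of Theorem 3.1, with probability at least $1-CN^{-1/4}$, the posterior of $\Pi$ gives mass at least $1-e^{-N^{3/4}}$ to the set of $n$ satisfying both
$$\|n-n_0\|_p\le\tfrac32\big(\mathcal E_{K_N,p}(n)+\mathcal E_{K_N,p}(n_0)\big)+N^{-\gamma/4}\quad\text{for all }p\in[1,\infty]$$
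and $\|n-n_0\|_{H^{-2}(\mathbb R^3)}\le C/\Lambda(N,a)$.

Since $\mathcal E_{K,2}(n)\lesssim K^{-t}\|n-1\|_{H^t}$, this contains [FKW, Theorem 3.1]. It replaces the radius $(\log N)^{-\alpha/2}$ in (1.4) by $(\log N)^{-t+\alpha/10}(\log\log N)^t$.

## 4. Proof of theorems

We first locate the posterior without using stability.

**Proposition 4.1.** Let $n_0\in\mathcal T_b$, $K\ge1$, $\mathcal E=\mathcal E_{K,p}$ and $\lambda\in\{0,N^{1-\gamma}\}$. Let $\nu$ be any design. For large $N$, with probability at least $1-CN^{-1/4}$, the posterior of the prior proportional to $e^{-\lambda\mathcal E}d\Pi$ gives mass at least $1-e^{-N^{3/4}}$ to the set where
$$H(n):=\frac N{2\sigma^2}\delta_\nu(n,n_0)^2+\lambda\big(\mathcal E(n)-\mathcal E(n_0)\big)\le CN^{1-2\gamma}.\tag{4.1}$$
The constant $C$ and the threshold for $N$ are uniform in $n_0\in\mathcal T_b$, $K$, $p$ and $\nu$.

*Proof. Step 1: the likelihood.* With $U_n=G(n)-G(n_0)$ we have
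$$\ell_N(n)-\ell_N(n_0)+\frac{N\delta_\nu(n,n_0)^2}{2\sigma^2}=\frac1\sigma\sum_iW_i\cdot U_n(X_i)-\frac1{2\sigma^2}\sum_i\Big(|U_n(X_i)|^2-\int|U_n|^2d\nu\Big).\tag{4.2}$$
By Lemma A.1, $U_n$ and $|U_n|^2$ extend smoothly to $\mathbb R^6$, with local derivative bounds uniform over $\mathcal M$. Multiply them by a fixed cutoff equal to $1$ on $\mathbb S^2\times\mathbb S^2$, and expand in Fourier series on $[-\pi,\pi]^6$. For all $n\in\mathcal M$, the modulus of (4.2) is then at most
$$Z_N=C\sum_{l\in\mathbb Z^6}(1+|l|)^{-7}\Big(\Big|\sum_jW_je^{il\cdot X_j}\Big|+\Big|\sum_j\big(e^{il\cdot X_j}-\mathbb Ee^{il\cdot X_j}\big)\Big|\Big).$$
Since $\mathbb EZ_N\lesssim\sqrt N$, we have $Z_N\le N^{3/4}$ with probability at least $1-CN^{-1/4}$.

*Step 2: approximation of the truth.* Put $\varepsilon=N^{-1/(8t)}$, so that $\varepsilon^\kappa=N^{-\gamma}$. Let $f$ equal $n_0-1$ at the points whose distance from $\mathbb R^3\setminus\mathcal K$ exceeds $2\varepsilon$, and let $f=0$ elsewhere. Then $\|n_0-1-f\|_\infty\lesssim N^{-\gamma}$.

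Let $n_\varepsilon=1+\rho_\varepsilon*f$, where $\rho_\varepsilon\ge0$ is a standard even mollifier of radius $\varepsilon$. Mollification commutes with $S_K$ and does not increase $L^p$ norms. Therefore
$$\mathcal E(n_\varepsilon)\le\mathcal E(n_0)+CN^{-\gamma}.$$
In (A.1), the product $w$ of the two total fields is uniformly Lipschitz, so
$$\int(\rho_\varepsilon*f-f)w=\int f(\rho_\varepsilon*w-w)=O(\varepsilon).$$
It follows that $\delta_\nu(n_\varepsilon,n_0)\lesssim N^{-\gamma}$.

*Step 3: prior mass.* The function $F_\varepsilon=\Phi^{-1}(n_\varepsilon)$ is supported in $\mathcal K$, with $\|F_\varepsilon\|_\infty\lesssim1$ and $\|\nabla F_\varepsilon\|_\infty\lesssim\varepsilon^{-1}$. Its wavelet coefficients $c_{\ell r}$ vanish for $r\notin R_\ell$. Choose $j$ with $2^j\simeq\varepsilon^{-2}$. The wavelet sum up to level $j$ approximates $F_\varepsilon$ uniformly within $C2^{-j}\varepsilon^{-1}\lesssim\varepsilon$.

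Consider the event that $J=j$ and $|F_{\ell r}-2^{\ell t}c_{\ell r}|\le\varepsilon$ for all $\ell\le j$ and $r\in R_\ell$. On this event $\|n-n_\varepsilon\|_\infty\lesssim\varepsilon$, because $t>3/2$ and $\chi F_\varepsilon=F_\varepsilon$. By Step 2, (2.1) and (A.2), it follows that $H(n)\le C_1N^{1-2\gamma}$.

For a standard Gaussian vector $Z$ and a symmetric set $A$, one has $\Pr(Z\in z+A)\ge e^{-|z|^2/2}\Pr(Z\in A)$. Since $4t>6$, our event has probability at least
$$\exp\big(-C\varepsilon^{-4t}-C\varepsilon^{-6}\log(1/\varepsilon)\big)\ge e^{-C\sqrt N}.$$

*Step 4: conclusion.* If $Z_N\le N^{3/4}$, Bayes' formula bounds the posterior mass of $\{H>(C_1+1)N^{1-2\gamma}\}$ by
$$\exp\big(-N^{1-2\gamma}+2N^{3/4}+C\sqrt N\big).$$
As $1-2\gamma>5/6$, this is at most $e^{-N^{3/4}}$ for large $N$. ∎

*Proof of Theorems 3.1 and 3.4.* Take $\Lambda_0$ so large that $K_N\ge K_0$, with $K_0$ from Theorem A.2. Since $\Lambda(N,a)\le\log N$, a large $\Lambda_0$ also forces $N$ to be large. As $K_N\le\log N$,
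$$(K_N/a)^{C_0K_N}\le\exp\big(C_0c_0\Lambda(N,a)\log(a^{-1}\log N)\big)\le N^{\gamma/5}.$$

Apply Proposition 4.1 with $K=K_N$. For either value of $\lambda$, (4.1) and (2.1) give $\delta_\nu(n,n_0)\lesssim N^{-\gamma/2}$. Theorem A.2 then yields, for all $p$,
$$\|n-n_0\|_p\le\tfrac32\big(\mathcal E_{K_N,p}(n)+\mathcal E_{K_N,p}(n_0)\big)+CN^{-3\gamma/10},\tag{4.3}$$
together with $\|n-n_0\|_{H^{-2}}\lesssim K_N^{-1}$. The case $\lambda=0$ proves Theorem 3.4.

For $\lambda=N^{1-\gamma}$, (4.1) also gives $\mathcal E(n)\le\mathcal E(n_0)+CN^{-\gamma}$. So (4.3) is at most $3\mathcal E(n_0)+CN^{-3\gamma/10}$, which proves (3.1). The exceptional set contributes at most $Ce^{-N^{3/4}}$ to $\|\bar n_N-n_0\|_p$, because all indices lie in $\mathcal M$. ∎

*Proof of Corollary 3.2.* The hypothesis on $a_N$ means that $\Lambda_N\to\infty$. Part 1 holds because $S_K$ is an approximate identity. For part 2, note that $\omega(K_N)\gtrsim e^{-(\log N)^\beta}$, which dominates $N^{-\gamma/4}$. ∎

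The lower bound requires two real indices whose full nonlinear data almost coincide on $\Gamma_h$. We obtain them from the Borsuk–Ulam theorem, using the sign patterns from Pinkus's proof of the Hobby–Rice theorem [Pin76].

*Proof of Theorem 3.3.* A translation multiplies all far-field patterns by the same unimodular function, so it preserves $\delta_\nu$. We may thus assume $\{|x|\le4r_0\}\subset\mathcal K$.

*Step 1: an odd family of radial perturbations.* Let $L\ge2$ be an integer and $y\in\mathbb S^{2L}\subset\mathbb R^{2L+1}$. Divide $[r_0,2r_0]$ into consecutive intervals of lengths $r_0y_i^2$. Let $s_y$ equal $\operatorname{sgn}y_i$ on the $i$th interval and vanish elsewhere. The map $y\mapsto s_y$ is odd and continuous into $L^1(\mathbb R)$, and $s_y$ has variation at most $4L+2$.

Fix a Schwartz function $\phi\ge0$ with integral $1$ and $\operatorname{supp}\hat\phi\subset[-1,1]$. Put $g_y=AL\,\phi(AL\,\cdot)*s_y$. For a large fixed $A\ge1$, the variation bound gives $\|g_y-s_y\|_{L^1}\le r_0/2$.

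Fix $\beta'\in(\beta,1)$ and a cutoff $0\le\chi_0\le1$ of Gevrey order $1/\beta'$, supported in $(r_0/2,3r_0)$ and equal to $1$ on $[r_0,2r_0]$. For $\varepsilon>0$ define
$$q_y(x)=\varepsilon\,\chi_0(|x|)\,g_y(|x|).$$
Then $\|q_y\|_\infty\le\varepsilon$ and $\|q_y\|_1\gtrsim\varepsilon$, so $\|q_y\|_p\simeq\varepsilon$ for every $p$. Moreover,
$$\hat q_y(\xi)=\frac{4\pi\varepsilon}{|\xi|}\int r\chi_0(r)g_y(r)\sin(r|\xi|)\,dr.$$
The function $\hat g_y$ is bounded by $r_0$ and supported in $[-AL,AL]$. The Gevrey decay of the Fourier transforms of $r^j\chi_0$ therefore shows that $\hat q_y$ and its first two derivatives are $O(\varepsilon e^{-c|\xi|^{\beta'}})$ for $|\xi|\ge2AL$. Using $\|f\|_1\lesssim\|\hat f\|_{H^2}$ and $\|f\|_\infty\le\|\hat f\|_1$, we obtain
$$\|(I-S_K)q_y\|_p\lesssim\varepsilon e^{-K^\beta}\qquad(K\ge2AL).$$
For smaller $K$ this norm is $O(\varepsilon)$. Hence $1\pm q_y\in\mathcal T_b(\omega,p)$ if $\varepsilon=c\,\omega(2AL)$ with $c$ small.

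*Step 2: cancellation of the data.* For radial $n$, rotational symmetry and (A.1) with $n_2=1$ give $u_n^\infty(\theta',\theta)=f_n(\theta\cdot\theta')$, where
$$f_n(z)=\frac{k^2}{4\pi}\int e^{-ikzx_3}J_0\big(k|x'|\sqrt{1-z^2}\big)(n-1)(x)\,u_n(x,e_3)\,dx.$$
Here $x=(x',x_3)$ and $J_0$ is the Bessel function. The function $f_n$ is entire, satisfies $|f_n(z)|\le Ce^{C|z|}$, and depends continuously on $n\in L^\infty$.

The first $L$ Taylor coefficients of $f_{1+q_y}-f_{1-q_y}$ at $z_0$ define a continuous odd map $\mathbb S^{2L}\to\mathbb C^L$. By the Borsuk–Ulam theorem it has a zero $y$. Put $n_\pm=1\pm q_y$. The Schwarz lemma on $|z-z_0|\le L$ gives
$$\delta_\nu(n_+,n_-)\le(C_1h/L)^L.$$

*Step 3: testing.* Write $\Lambda=\Lambda(N,h)$ and take $L=\lceil\max(C_1,2)(1+\Lambda)\rceil$. With $v=h^{-1}\log N$ we have $\Lambda/h=v/\log v\ge\sqrt v$. Thus
$$L\log\frac L{C_1h}\ge\Lambda\log v=\log N,$$
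and $\delta_\nu(n_+,n_-)\le1/N$.

The Kullback–Leibler divergence between $\mathbb P^N_{n_+}$ and $\mathbb P^N_{n_-}$ is therefore at most $1/(2\sigma^2N)$. By Pinsker's inequality, their total variation distance is at most $1/(2\sigma\sqrt N)$. Every value of $\hat n$ is at distance at least $\|q_y\|_p\gtrsim\omega(2AL)$ from one of $n_\pm$, and the claim follows. ∎

## Appendix A. Inverse scattering problem

Fix $R$ with $\overline D\subset B_R=\{|x|<R\}$, and put $B=B_{3R}$. In both appendices, constants depend only on $D$, $k$, $M_0$ and fixed cutoff functions. Throughout, $n_1,n_2\in\mathcal M$ and $q=n_1-n_2$.

### A.1. Forward problem

Let $\mathcal V$ denote convolution with $e^{ik|x|}/(4\pi|x|)$.

**Lemma A.1.** The operators $T_n=(I-k^2\mathcal V(n-1))^{-1}$ exist on $C(\overline B_R)$ and are bounded uniformly in $n\in\mathcal M$. The total fields $T_nu_\theta^{\rm inc}$ are uniformly Lipschitz on $\overline B_R$. Moreover,
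$$\mathcal A(\theta',\theta):=(u_{n_1}^\infty-u_{n_2}^\infty)(\theta',\theta)=\frac{k^2}{4\pi}\int q\,T_{n_1}u^{\rm inc}_\theta\,T_{n_2}u^{\rm inc}_{-\theta'}\,dx.\tag{A.1}$$
This formula extends $\mathcal A$ to an entire function on $\mathbb C^6$ with
$$|\mathcal A(z)|\le Ce^{C|z|}\|q\|_1.\tag{A.2}$$

*Proof.* The map $\mathcal V:L^\infty(D)\to C^1(\overline B_R)$ is bounded. By the Fredholm alternative, the first two assertions follow from a uniform lower bound for $I-k^2\mathcal V(n-1)$.

Suppose there is none. Then there are $n^{(j)}\in\mathcal M$ and $u_j$ of supremum norm $1$ with $u_j-k^2\mathcal V((n^{(j)}-1)u_j)\to0$. Along a subsequence, $u_j\to u$ uniformly and $n^{(j)}\to n\in\mathcal M$ weak-$*$. The limit satisfies $u=k^2\mathcal V((n-1)u)$, so it extends to a nonzero radiating solution of $(\Delta+k^2n)u=0$. As $n$ is real and bounded, this contradicts Rellich's lemma and unique continuation; see [CK19, Chapter 8].

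Now put $m_j=k^2(n_j-1)$, $u=T_{n_1}u_\theta^{\rm inc}$ and $\tilde u=T_{n_2}u_{-\theta'}^{\rm inc}$. The symmetry of $\mathcal V$ gives
$$\int m_1u\,u_{-\theta'}^{\rm inc}-\int m_2\tilde u\,u_\theta^{\rm inc}=\int(m_1-m_2)u\tilde u.$$
The first integral is $4\pi u_{n_1}^\infty(\theta',\theta)$. The case $n_1=n_2$ shows that the second is $4\pi u_{n_2}^\infty(\theta',\theta)$. This proves (A.1), and (A.2) follows. ∎

### A.2. Inverse problem

In this subsection $\nu$ has aperture $a$, and $\delta=\delta_\nu(n_1,n_2)$.

**Theorem A.2.** There are $C_0\ge1$ and $K_0\ge2$ such that, for all $K\ge K_0$ and $1\le p\le\infty$,
$$\|q\|_p\le\tfrac32\|(I-S_K)q\|_p+(K/a)^{C_0K}\delta,$$
$$\|q\|_{H^{-2}}\le C_0K^{-1}+(K/a)^{C_0K}\delta.$$

We first extend the data to all directions. Interpolation along a ray is a known way of propagating smallness from a measurable set; compare [WL26, Lemma 2.5]. Here we need a remainder that is superexponentially small and independent of $a$.

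**Lemma A.3.** For every integer $L\ge1$,
$$\|\mathcal A\|_{L^\infty(\mathbb S^2\times\mathbb S^2)}\le(C/a)^{140L}\delta+(C/L)^L\|q\|_1.$$

*Proof.* Let $P$ be the Taylor polynomial of $\mathcal A$ at $0$ of degree less than $L$. By (A.2), on any fixed ball of $\mathbb C^6$,
$$|\mathcal A-P|\le\varepsilon_L:=(C/L)^L\|q\|_1.$$
Pull back $\mathcal A$ and $P$ by spherical coordinates $\phi\in\mathbb R^4$. Then $P$ is a trigonometric polynomial of degree less than $L$ in each variable. Let $|\mathcal A|$ attain its maximum $M$ at $\phi_*\in[0,2\pi]^4$.

By Chebyshev's inequality, $\{|\mathcal A|\le2\delta\}$ has $\nu$-measure at least $3/4$. Its preimage in $[0,2\pi]^4$ therefore has Lebesgue measure $\gtrsim a$. Polar coordinates about $\phi_*$ give a vector $v$ of length $4\pi$ such that $f(y)=\mathcal A(\phi_*+yv)$ satisfies $|f|\le2\delta$ on a compact set $E\subset[0,1]$ with $|E|\gtrsim a$.

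Put $m=140L$ and choose $y_1,\dots,y_m\in E$ with $|y_i-y_j|\ge|i-j||E|/m$. Lagrange interpolation gives
$$M=|f(0)|\le2\delta\sum_{i=1}^m\frac{(m/|E|)^{m-1}}{(i-1)!(m-i)!}+\sup_{[0,1]}\frac{|f^{(m)}|}{m!}.$$
The sum is at most $(2e/|E|)^m$.

The function $y\mapsto P(\phi_*+yv)$ has exponential type at most $8\pi L$ and is bounded by $M+\varepsilon_L$ on $\mathbb R$. By Bernstein's inequality, its contribution to the last term is at most
$$(8\pi eL/m)^m(M+\varepsilon_L)\le\tfrac12(M+\varepsilon_L).$$
By Cauchy's estimate on unit discs, $\mathcal A-P$ contributes at most $\varepsilon_L$. Absorbing $M/2$ finishes the proof. ∎

**Lemma A.4.** Let $u_j\in C(\overline B)$ solve $(\Delta+k^2n_j)u_j=0$ in $B$, with $|u_j|\le1$. For every integer $L\ge2$,
$$\Big|\int qu_1u_2\,dx\Big|\le(L/a)^{CL}\delta+C2^{-L}\|q\|_1.$$

*Proof.* The function $v_j=u_j-k^2\mathcal V((n_j-1)u_j)$ is a uniformly bounded Helmholtz solution in $B$, and $u_j=T_{n_j}v_j$ on $\overline B_R$. The integral equals $\mathcal B(v_1,v_2)$, where
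$$\mathcal B(v,w)=\int q\,T_{n_1}v\,T_{n_2}w\,dx.$$
This bilinear form has norm $\lesssim\|q\|_1$ on $C(\overline B_R)$.

Expand $v_j$ in the spherical waves $h_{\ell m}(x)=j_\ell(k|x|)Y_{\ell m}(x/|x|)$, which are orthogonal in $L^2(B)$. Uniformly on bounded sets, $j_\ell(y)=y^\ell(1+O(1/\ell))/(2\ell+1)!!$; see [CK19, Section 2.4]. Hence
$$\|h_{\ell m}\|_{L^2(B)}\gtrsim\frac{(3kR)^\ell}{\sqrt{\ell+1}\,(2\ell+1)!!},\qquad\|h_{\ell m}\|_{C(\overline B_R)}\lesssim\frac{\sqrt{\ell+1}\,(kR)^\ell}{(2\ell+1)!!}.$$
So the terms with $\ell\ge L$ sum to $O(2^{-L})$ on $\overline B_R$. The moduli of the coefficients with $\ell<L$ sum to at most $(CL)^L$.

The Funk–Hecke formula gives $4\pi i^\ell h_{\ell m}=\int_{\mathbb S^2}u^{\rm inc}_\theta Y_{\ell m}(\theta)\,d\theta$. By (A.1), it follows that $|\mathcal B(h_{\ell m},h_{\ell'm'})|\lesssim\|\mathcal A\|_{L^\infty}$. Therefore
$$|\mathcal B(v_1,v_2)|\le(CL)^{2L}\|\mathcal A\|_{L^\infty}+C2^{-L}\|q\|_1.$$
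Now apply Lemma A.3 with $3L$ in place of $L$. ∎

*Proof of Theorem A.2.* Let $\mathcal I_\tau$ be the supremum of $|\int qu_1u_2|$ over solutions as in Lemma A.4, but bounded by $2e^{6R\tau}$. Choosing $L\simeq\tau$ with $2^{-L}\le e^{-(12R+1)\tau}$ gives, for large $\tau$,
$$\mathcal I_\tau\le(\tau/a)^{C\tau}\delta+Ce^{-\tau}\|q\|_1.\tag{A.3}$$

Insert this into (B.1) below with $\tau=AK$. Choose first $A$ and then $K_0$ large, so that
$$\|S_Kq\|_{L^p(B)}\le\tfrac13\|q\|_p+(K/a)^{CK}\delta.$$
Since $\|q\|_p\le\|(I-S_K)q\|_p+\|S_Kq\|_{L^p(B)}$, the first estimate follows.

For the second, use (B.2) and (A.3) on $|\xi|\le K$, together with the integrability of $(1+|\xi|^2)^{-2}$. On $|\xi|>K$ use $\|q\|_2\lesssim1$. ∎

## Appendix B. Averaged complex geometrical optics solutions

**Proposition B.1.** There is $\tau_0$ such that, for $\tau\ge\tau_0$, $1\le K\le\tau/2$ and $1\le p\le\infty$,
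$$\|S_Kq\|_{L^p(B)}\lesssim\big((K/\tau)^{2/3}+\tau^{-1/6}\big)\|q\|_p+K^3\mathcal I_\tau,\tag{B.1}$$
$$\sup_{|\xi|\le2K}|\hat q(\xi)|\lesssim\tau^{-1}+\mathcal I_\tau.\tag{B.2}$$

We begin with the solutions. Let $\varrho\ge1$ and $e\in\mathbb S^2$. Use coordinates $x=(x',x_3)$ with $x_3=x\cdot e$, and let $e_\alpha$, $0\le\alpha<2\pi$, parametrize the unit circle of $e^\perp$ by arc length. Let $g=g_{\varrho,e}$ be the inverse Fourier transform of $(|\eta|^2-\varrho^2+2i\varrho\,e\cdot\eta)^{-1}$. For $\zeta=\varrho(e_\alpha+ie)$, Faddeev's operator
$$\mathcal G_\zeta f=e^{-i\varrho e_\alpha\cdot x}\,g*(e^{i\varrho e_\alpha\cdot x}f)$$
has the multiplier $(|\eta|^2+2\zeta\cdot\eta)^{-1}$.

We use two classical estimates, from [SU87] and [AH76] respectively:
$$\|g*f\|_{L^2(B)}\lesssim\varrho^{-1}\|f\|_2\qquad(\operatorname{supp}f\subset\overline B),\tag{B.3}$$
$$\Big\|\int_0^{2\pi}\phi(\alpha)e^{i\varrho e_\alpha\cdot x'}d\alpha\Big\|_{L^2(|x'|<6R)}\lesssim\varrho^{-1/2}\|\phi\|_{L^2(0,2\pi)}.\tag{B.4}$$

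**Lemma B.2.** The function $x'\mapsto\int_{-6R}^{6R}|g(x',x_3)|\,dx_3$ has norm $O(\varrho^{-1/2})$ in $L^2(|x'|<6R)$.

*Proof.* Integrating in $\eta_3$ by residues, and then in polar coordinates, gives the classical formula
$$4\pi g(x)=\frac{e^{\varrho x_3}}{|x|}-\int_0^\varrho e^{(\varrho-y)x_3}J_0(y|x'|)\,dy.$$
For $x_3>0$ this equals $\int_\varrho^\infty e^{-(y-\varrho)x_3}J_0(y|x'|)\,dy$. For $x_3<0$, split the integral at $\varrho/2$.

For $0\le u\le v$ one has $|J_0(u)|+|\int_u^vJ_0|\lesssim(1+u)^{-1/2}$. Estimate each integral once in absolute value, which gives a factor $|x_3|^{-1}$. Estimate it again by the second mean value theorem, which gives a factor $|x'|^{-1}$. Taking the smaller bound yields
$$|g(x)|\lesssim|x|^{-1}\big((\varrho|x'|)^{-1/2}+e^{-\varrho|x_3|/2}\big).$$
Integrate in $x_3$, using Cauchy–Schwarz for the second term. The result is $O\big((\varrho|x'|)^{-1/2}\log(2+|x'|^{-1})\big)$, which has the asserted norm. ∎

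Let $V=k^2n1_B$ with $n\in\mathcal M$. By Lemma B.2, the map $r\mapsto\mathcal G_\zeta(Vr)$ has norm $O(\varrho^{-1/2})$ on $C(\overline B)$. For large $\varrho$ we can therefore solve
$$r=r^{(1)}+r^{(2)},\qquad r^{(1)}=\mathcal G_\zeta V,\qquad r^{(2)}=\mathcal G_\zeta(Vr).$$
Then $u=e^{i\zeta\cdot x}(1+r)$ solves $(\Delta+k^2n)u=0$ in $B$.

For a family $f=(f_\alpha)$, with $\varrho$ and $e$ fixed, write
$$[f]=\sup_{x\in B}\Big(\int_0^{2\pi}|f_\alpha(x)|^2d\alpha\Big)^{1/2},\qquad\langle f\rangle_\phi(x)=\int_0^{2\pi}\phi(\alpha)e^{i\varrho e_\alpha\cdot x}f_\alpha(x)\,d\alpha.$$

**Lemma B.3.** For large $\varrho$ the following hold.

1. $\|r\|_{L^\infty(B)}\lesssim\varrho^{-1/2}$ and $\|r\|_{L^2(B)}\lesssim\varrho^{-1}$.
2. $[r]\lesssim\varrho^{-1}$ and $[r^{(2)}]\lesssim\varrho^{-3/2}$.
3. If $|\phi|\le1$, the $L^2(B)$ norms of $\langle1\rangle_\phi$, $\langle r\rangle_\phi$ and $\langle r^{(2)}\rangle_\phi$ are $O(\varrho^{-1/2})$, $O(\varrho^{-3/2})$ and $O(\varrho^{-5/2})$, respectively.

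*Proof.* Part 1 follows from Lemma B.2 and (B.3).

For part 2, $r^{(1)}(x)$ is the planar Fourier transform, at $\varrho e_\alpha$, of $y'\mapsto\int g(y)V(x-y)\,dy_3$. Lemma B.2 and the dual of (B.4) give $[r^{(1)}]\lesssim\varrho^{-1}$. Minkowski's inequality gives $[r^{(2)}]\lesssim\varrho^{-1/2}[r]$, and both bounds follow.

Since $g$ does not depend on $\alpha$,
$$\langle r\rangle_\phi=g*\big(V(\langle1\rangle_\phi+\langle r\rangle_\phi)\big),\qquad\langle r^{(2)}\rangle_\phi=g*(V\langle r\rangle_\phi).$$
Part 3 now follows from (B.4) and (B.3). ∎

*Proof of Proposition B.1. Step 1: averaging.* Let $0<|\xi|\le2K$ and $\varrho\in[\tau,2\tau]$, and let $(e',e)$ be an orthonormal basis of $\xi^\perp$. Put
$$\zeta_{1,2}=-\tfrac12\xi\pm\Big(\sqrt{\varrho^2-|\xi|^2/4}\;e'+i\varrho e\Big).$$
Let $u_j=e^{i\zeta_j\cdot x}(1+r_j)$ be the solutions above for $V_j=k^2n_j1_B$. They are bounded by $2e^{6R\tau}$, and
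$$\hat q(\xi)=\int qu_1u_2\,dx-\int qe^{-i\xi\cdot x}\big(r_1^{(1)}+r_2^{(1)}+\Xi\big)dx,\tag{B.5}$$
where $\Xi=r_1^{(2)}+r_2^{(2)}+r_1r_2$. Lemma B.3(1) gives (B.2).

Fix a probability density $\varpi\in C_c^\infty((1,2))$. Let $\mathbb E_\xi$ denote the average in which $\varrho/\tau$ has density $\varpi$ and $(e',e)$ is uniform over all orthonormal bases of $\xi^\perp$. Apply $\psi(|\xi|/K)\mathbb E_\xi$ to (B.5) and invert the Fourier transform. This gives
$$S_Kq=O_{L^\infty}(K^3\mathcal I_\tau)-\mathcal Q(V_1,q)-\mathcal Q(V_2,q)-\mathcal Rq,$$
where $\mathcal Q(V_j,q)$ comes from $r_j^{(1)}$ and $\mathcal Rq$ comes from $\Xi$.

Keep $V_1,V_2$ fixed and regard these three terms as linear operators on bounded functions $q$ supported in $\overline B$. By the Riesz–Thorin theorem, it suffices to bound them for $p=1$ and $p=\infty$.

*Step 2: terms of order at least two.* The kernel of $\mathcal R$ is
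$$\mathcal R(x_0,x)=(2\pi)^{-3}\int\psi(|\xi|/K)\,e^{i\xi\cdot(x_0-x)}\,\mathbb E_\xi\Xi(x)\,d\xi.$$
Write $\zeta_1=\varrho(e_{\alpha_1}+ie)$ and $\zeta_2=-\varrho(e_{\alpha_2}+ie)$, so that $\xi=\varrho(e_{\alpha_2}-e_{\alpha_1})$. For fixed $\varrho$, the measure $\psi(|\xi|/K)\,d\xi$, combined with the average over bases, becomes $w(\alpha_2-\alpha_1)\,d\alpha_1\,d\alpha_2\,de$. Here $de$ is the uniform probability on $\mathbb S^2$, and $w$ is the $2\pi$-periodic function given by
$$w(\alpha)=4\varrho^3\sin^2(\alpha/2)\cos(\alpha/2)\,\psi\big(2\varrho\sin(\alpha/2)/K\big),\qquad|\alpha|\le\pi.$$
Indeed, both measures are $O(3)$-invariant, the orbits are labelled by $|\xi|$, and both induce the same measure on $|\xi|$.

The function $w$ is smooth and supported in $|\alpha|\lesssim K/\tau$, with $|w^{(j)}|\lesssim\tau K^2(\tau/K)^j$ for $j\le2$. Hence $\int w\lesssim K^3$, and its Fourier coefficients satisfy
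$$\sum_l|w_l|\lesssim\sum_lK^3(1+|l|K/\tau)^{-2}\lesssim\tau K^2.$$

Expanding $w$ in its Fourier series separates $\alpha_1$ from $\alpha_2$. For each $l$, $e$, $\varrho$ and $x_0$ we obtain
$$\langle r_1^{(2)}\rangle\langle1\rangle+\langle1\rangle\langle r_2^{(2)}\rangle+\langle r_1\rangle\langle r_2\rangle.$$
The weights $\phi$ are unimodular, and the second factors are formed with $-e$ in place of $e$. By Lemma B.3(3), this expression has $L^1(B)$ norm $O(\tau^{-3})$. Thus $\|\mathcal Rq\|_\infty\lesssim(K/\tau)^2\|q\|_\infty$.

For $p=1$, note that $|\Xi|^2\lesssim|r_1^{(2)}|^2+|r_2^{(2)}|^2+\tau^{-1}|r_1|^2$, and that each term depends on only one of the two angles. Plancherel's identity and Lemma B.3(2) give $\|\mathcal R(\cdot,x)\|_2^2\lesssim K^3\tau^{-3}$ for $x\in B$. Thus $\|\mathcal Rq\|_{L^1(B)}\lesssim(K/\tau)^{3/2}\|q\|_1$.

*Step 3: the first-order multiplier.* The vectors $\zeta_1$ and $\zeta_2$ have the same distribution. With $\eta'=\xi-\eta$, Fubini's theorem gives
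$$\mathcal Q(V,q)(x)=(2\pi)^{-6}\iint e^{ix\cdot(\eta+\eta')}\mathfrak m(\eta,\eta')\hat V(\eta)\hat q(\eta')\,d\eta\,d\eta',$$
where $\mathfrak m=\psi(|\xi|/K)\,\mathbb E_\xi(|\eta|^2+2\zeta_1\cdot\eta)^{-1}$.

For fixed $\varrho$ the denominator equals $b_0+b_1\cos\phi+ib_2\sin\phi$, where $\phi$ is uniform and
$$b_0=-\eta\cdot\eta',\qquad b_2=\frac{2\varrho|\eta\times\eta'|}{|\xi|},\qquad b_1=\sqrt{b_2^2-|\eta\times\eta'|^2}.$$
The mean of its reciprocal is the sum of the residues in $|z|<1$ of $1/P$, where
$$P(z)=\tfrac12(b_1+b_2)z^2+b_0z+\tfrac12(b_1-b_2).$$
Outside a null set, $P(0)<0$, $P(\pm1)=b_1\pm b_0\ne0$, and the discriminant is $|\eta|^2|\eta'|^2>0$.

If $|b_0|<b_1$, both roots lie in the disc and the residues cancel. If $|b_0|>b_1$, exactly one root does, and the mean is $\operatorname{sgn}b_0/(|\eta||\eta'|)$. The second case occurs precisely when
$$\varrho<\frac{|\xi||\eta||\eta'|}{2|\eta\times\eta'|},$$
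that is, when $\varrho$ is less than the circumradius of the triangle with sides $\xi,\eta,\eta'$. Averaging in $\varrho$, we find
$$\mathfrak m(\eta,\eta')=-\psi\Big(\frac{|\xi|}K\Big)\frac{\operatorname{sgn}(\eta\cdot\eta')}{|\eta||\eta'|}\ \Theta\Big(\frac{4\tau^2|\eta\times\eta'|^2}{|\xi|^2|\eta|^2|\eta'|^2}\Big).\tag{B.6}$$
Here $\Theta(y)=\int_0^{y^{-1/2}}\varpi$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$.

The symbol is symmetric in $\eta,\eta'$, so $\mathcal Q(V,q)=\mathcal Q(q,V)$. On its support $|\eta\times\eta'|\le|\eta||\eta'|/2$, so the sign factor is locally constant there. The double integral converges absolutely, because $|\xi|\le2K$ and both $\hat V/|\cdot|$ and $\hat q/|\cdot|$ lie in $L^2$.

*Step 4: dyadic pieces.* Split $\mathfrak m$ by smooth dyadic partitions of unity into pieces on which $|\xi|$, $|\eta|$, $|\eta'|$ lie within a factor $2$ of $d_0,d_1,d_2\in2^{\mathbb Z}$. For a nonzero piece $\mathfrak m_*$, with operator $\mathcal Q_*$, put
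$$\lambda=\max_id_i,\qquad d=\min(d_0,d_2),\qquad\vartheta=\min(1,\lambda/\tau).$$
Then $\max(d_0,d_2)\simeq\lambda$ and $d\le d_0\le4K$.

Fix $\eta$ and take it along the third axis. Let $z$ be whichever of $\xi,\eta'$ has size $d$, and let $\tilde z$ be the other. The argument of $\Theta$ is $4\tau^2|z_\perp|^2/(|z|^2|\tilde z|^2)$. Substitute $z=(d\vartheta y_\perp,dy_3)$. The support of $\mathfrak m_*(\eta,\cdot)$ then lies in $|y|\lesssim1$.

The maps $z/d$, $\tilde z/\lambda$, $\xi/K$ and $\tau z_\perp/(d\lambda)$ are affine in $y$ with bounded derivatives. The first two have length $\simeq1$ on the support. So the $y$-derivatives of $\mathfrak m_*$ of order at most $4$ are $O(1/(d_1d_2))$.

Let $\Upsilon_\eta$ be the inverse Fourier transform of $\mathfrak m_*(\eta,\cdot)$. Its $L^1$ norm is unchanged by affine substitutions in the symbol, and the symbol has support of measure $O(d^3\vartheta^2)$. Therefore
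$$\|\Upsilon_\eta\|_1\lesssim\frac1{d_1d_2},\qquad\|\Upsilon_\eta\|_\infty\lesssim\frac{d^3\vartheta^2}{d_1d_2}.$$
We have
$$\mathcal Q_*(V,q)(x)=(2\pi)^{-3}\int_{|\eta|\le2d_1}\hat V(\eta)e^{ix\cdot\eta}(\Upsilon_\eta*q)(x)\,d\eta.$$
Only the values of $\Upsilon_\eta$ on $B_{6R}$ matter for $x\in B$. Young's inequality and Cauchy–Schwarz give, for every $p$,
$$\|\mathcal Q_*(V,q)\|_{L^p(B)}\lesssim d_1^{1/2}d_2^{-1}\min(1,d^3\vartheta^2)\,\|V\|_2\|q\|_p.\tag{B.7}$$

*Step 5: summation.* Consider first the pieces with $d_1\le16d_2$, for which $d_2\simeq\lambda$. For $0<\iota\le1$,
$$\min(1,d^3\vartheta^2)\le(d_0^3\lambda^2\tau^{-2})^\iota.$$
Summing the coefficient in (B.7) over $d_0,d_1\le\lambda$ gives $O(\lambda^{5\iota-1/2}\tau^{-2\iota})$. Take $\iota=1/12$ for $\lambda\ge1$ and $\iota=1$ for $\lambda<1$. In total these pieces contribute $O(\tau^{-1/6})\|V\|_2\|q\|_p$, for every $p$.

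Now consider the pieces with $d_1>16d_2$. For $p=\infty$, exchange $V$ and $q$ in the bound just proved. The total is $O(\tau^{-1/6})\|q\|_2\|V\|_\infty$, which suffices.

For $p=1$, note that these pieces have $d=d_2$ and $d_0\simeq d_1\simeq\lambda\lesssim K$. Since $\eta\times\eta'=\xi\times\eta'$, formula (B.6) shows that the support of $\mathfrak m_*(\eta,\xi-\eta)$ has measure $O(d^3\vartheta^2)$ in either of the variables $\xi,\eta$ when the other is fixed. Schur's test, Plancherel's identity and $|\hat q|\le\|q\|_1$ give
$$\|\mathcal Q_*(V,q)\|_2\lesssim d^2\lambda\tau^{-2}\|V\|_2\|q\|_1.$$
Combining this with (B.7), we bound the total operator norm on $L^1(B)$ by a constant times
$$\sum_{\lambda\lesssim K}\ \sum_d\min\Big(\frac{d^2\lambda}{\tau^2},\frac{\lambda^{1/2}}d\Big)\lesssim\sum_{\lambda\lesssim K}\Big(\frac\lambda\tau\Big)^{2/3}\lesssim\Big(\frac K\tau\Big)^{2/3},$$
where the sums are dyadic. Together with Step 2, this proves (B.1). ∎

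## References

[AN19] K. Abraham, R. Nickl, On statistical Calderón problems, *Math. Stat. Learn.* 2 (2019).

[AH76] S. Agmon, L. Hörmander, Asymptotic properties of solutions of differential equations with simple characteristics, *J. Analyse Math.* 30 (1976).

[BCMM22] J. A. Barceló, C. Castro, F. Macià, C. J. Meroño, The Born approximation in the three-dimensional Calderón problem, *J. Funct. Anal.* 283 (2022).

[CK19] D. Colton, R. Kress, *Inverse Acoustic and Electromagnetic Scattering Theory*, 4th ed., Springer, 2019.

[FKW24] T. Furuya, P.-Z. Kow, J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem, *Inverse Problems* 40 (2024).

[FKW] T. Furuya, P.-Z. Kow, J.-N. Wang, Consistency of the Bayes method for the inverse scattering problem with randomly truncated sieve priors, preprint.

[GN20] M. Giordano, R. Nickl, Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem, *Inverse Problems* 36 (2020), 085001.

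[GS26] M. Giordano, B. Szabó, On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, arXiv:2612.42746.

[HT13] B. Haberman, D. Tataru, Uniqueness in Calderón's problem with Lipschitz conductivities, *Duke Math. J.* 162 (2013).

[HH01] P. Hähner, T. Hohage, New stability estimates for the inverse acoustic inhomogeneous medium problem and applications, *SIAM J. Math. Anal.* 33 (2001).

[IN13] M. Isaev, R. Novikov, New global stability estimates for monochromatic inverse acoustic scattering, *SIAM J. Math. Anal.* 45 (2013).

[Man01] N. Mandache, Exponential instability in an inverse problem for the Schrödinger equation, *Inverse Problems* 17 (2001).

[MNP21] F. Monard, R. Nickl, G. Paternain, Consistent inversion of noisy non-Abelian X-ray transforms, *Comm. Pure Appl. Math.* 74 (2021).

[Nov11] R. Novikov, New global stability estimates for the Gel'fand–Calderon inverse problem, *Inverse Problems* 27 (2011).

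[Pin76] A. Pinkus, A simple proof of the Hobby–Rice theorem, *Proc. Amer. Math. Soc.* 60 (1976).

[QXZZ26] D. Qiu, X. Xu, R. Zhao, Y. Zhao, Increasing stability for inverse medium scattering with multi-frequency data in two dimensions, arXiv:2612.34623.

[Ram02] A. G. Ramm, Stability of solutions to inverse scattering problems with fixed-energy data, *Milan J. Math.* 70 (2002).

[SU87] J. Sylvester, G. Uhlmann, A global uniqueness theorem for an inverse boundary value problem, *Ann. of Math.* 125 (1987).

[WL26] Y. Wang, D. Liao, Optimal logarithmic stability and finite measurements in phaseless inverse medium scattering, arXiv:2612.50551.
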